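# Can Reward Normalization Replace Payments in LLM Fine-tuning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups that share a fine-tuned language model can gain by exaggerating their reward models. Sun et al. proved this for regularized welfare maximization with rewards normalized by their sum or maximum, and restored truthfulness with payments. We ask whether a better normalization could replace the payments. We let the provider rescale each report by any nonnegative factor, depending arbitrarily on all reports. First, we show that a truthful, non-dictatorial normalization exists if and only if the $f$-divergence regularizer is a multiple of $\chi^2$ near the initial model. In particular, under KL regularization every truthful normalization serves a single group. Second, we derive this from a geometric theorem: for any smooth regularizer with positive definite Hessian, truthfulness forces either a dictator or an ellipsoidal level set. No continuity of the rule is assumed. Third, for KL with coefficient $\lambda$, standardizing rewards reduces the gain from misreporting to order $\lambda^{-3}$. This order is optimal among normalizations that treat each report separately.

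## 1 Introduction

Fine-tuning one large language model (LLM) for several parties requires combining their reward models. A reward model has no natural scale, so it must first be normalized. In the RLHF Game of Sun et al. [1], each report has sum one or maximum one. The provider maximizes total reward minus an $f$-divergence from the initial model, which is called a SW-Max rule. Sun et al. show that groups then profit from misreporting. Their remedy, the affine maximizer payment, calls for one additional training run per group.

Their basic misreport spreads out a reward model while keeping its sum or maximum fixed. Dividing by the standard deviation would counteract this. We therefore ask: *is there a normalization under which truthful reporting is dominant without payments?*

We interpret normalization broadly. The scale of a report may depend on the other reports, and even on the trained model, as it does when each reward is standardized under the current policy [2]. Our contributions are as follows.

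1. *Unless the regularizer is locally $\chi^2$, every truthful normalization is dictatorial (Theorem 4.1).* This rules out KL, forward KL, squared Hellinger and Jensen–Shannon regularization.
2. *For general regularizers, a truthful non-dictatorial rule requires an ellipsoidal level set (Theorem 4.2).* This holds for any number of groups and needs no regularity of the rule.
3. *For $\chi^2$, standardization is truthful (Proposition 4.4).* The characterization is therefore exact (Corollary 4.5).
4. *For KL, standardization is approximately truthful, at the best order available to normalizations that treat reports separately (Theorem 4.6).*

**Related Work.** Truthful LLM aggregation has been obtained with payments [1, 3], approximately through medians [4], and in Bayesian equilibrium through coarse feedback [5]. Kleine Buening et al. [4] also bound the worst-case welfare of strategyproof RLHF. The necessity results in [1] cover two fixed normalizations. Ours covers all normalizations and identifies the exception.

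The closest impossibility theorems concern linear preferences on a fixed feasible set. Hylland [6] proved dictatorship for strategyproof, ex ante efficient lotteries. Chen and Wang [7] recently proved it for unanimous strategyproof choice from a strictly convex frontier. A regularized rule is not confined to a frontier: when groups disagree, it can stay closer to the initial model. These theorems therefore do not apply, and their conclusion fails for $\chi^2$.

The positive direction rests on known ideas. Under $\chi^2$, standardization becomes the normalized gradient addition of Benjamin et al. [8], which builds on Hylland and Zeckhauser [9]. Cotton-Barratt [10] advocated variance normalization partly for its incentive properties, and the price in Proposition 4.4 is that of quadratic voting [11]. Our main contribution is the converse. Its proof uses option sets [12], the decisive-coalition argument familiar from Arrow's theorem, and three classical geometric results [13, 14, 15].

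**Paper Organization.** Section 2 fixes notation and Section 3 defines normalized rules. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

**Large Language Models.** Following [1], we fix a prompt and identify a model with a distribution $\pi$ on a set $\mathcal X$ of $m$ responses. Let $\Omega$ be the set of distributions with full support, and let $q\in\Omega$ be the initial model. The regularizer is
$$D_f(\pi)=\sum_x q(x)\,f\big(\pi(x)/q(x)\big),$$
where $f$ is $C^\infty$ on $(0,\infty)$, $f''>0$ and $f(1)=0$. KL corresponds to $f(t)=\lambda t\log t$, and $\chi^2$ to $f(t)=\lambda(t-1)^2$. Adding a multiple of $t-1$ to $f$ does not change $D_f$.

**Reward Modeling.** A reward model is a nonconstant function $r:\mathcal X\to\mathbb R$, and it values $\pi$ at $r\cdot\pi$. Reward models related by a positive affine transformation are *equivalent*. The domain $\mathcal R$ is any set of reward models that meets every equivalence class. The nonconstant members of either domain in [1] qualify. The *standardization* of $r$ is
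$$\hat r=\frac{r-\mathbb E_q r}{\sqrt{\operatorname{Var}_q r}}.$$

## 3 Formulation of the Game without Payments

There are $n\ge2$ groups, and group $i$ privately knows $r_i\in\mathcal R$. We take the group sizes $w_i$ to be public, which only strengthens the negative results.

**Definition 3.1 (Normalized SW-Max rule).** A rule $\psi:\mathcal R^n\to\Omega$ is a *normalized SW-Max rule* if there are functions $\alpha_i:\mathcal R^n\to[0,\infty)$ such that
$$\psi(\vec r)=\arg\max_\pi\ \sum_i\alpha_i(\vec r)\,\hat r_i\cdot\pi-D_f(\pi).$$
It is *separate* if each $\alpha_i$ depends only on $r_i$.

Writing the objective with $\hat r_i$ loses no generality, since $\alpha_i$ absorbs both the scale and the group size. Sum and maximum normalization give separate rules. Full support of the output is automatic for KL, and it is also assumed in [1, Section 4.1].

**Definition 3.2.** The rule $\psi$ is *truthful* if $r_i\cdot\psi(\vec r)\ge r_i\cdot\psi(r_i',\vec r_{-i})$ for all $i$, $\vec r$ and $r_i'$.

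This is dominant-strategy incentive compatibility (DSIC) with zero payments.

**Definition 3.3.** Let $K$ be the closed convex hull of the outputs of $\psi$. The rule is *dictatorial* if there is a group $i$ such that $\psi(\vec r)$ always maximizes $r_i\cdot\pi$ over $K$.

## 4 Incentives under Reward Normalization

### 4.1 Necessity of $\chi^2$ Regularization

One truthful rule is always available: fix a small divergence budget and spend it on one group. Our main theorem shows that any alternative requires $\chi^2$.

**Theorem 4.1.** *Let $m\ge6$, and let $\psi$ be a truthful normalized SW-Max rule. Then $K=\{D_f\le c\}\subset\Omega$ for some $c\ge0$. If $\psi$ is not dictatorial, there is $\lambda>0$ such that*
$$f(t)=\lambda(t-1)^2+f'(1)(t-1)$$
*on $\{\pi(x)/q(x):\pi\in K,\ x\in\mathcal X\}$, an interval with $1$ in its interior.*

The form of an $f$-divergence matters only in the last step of the proof. The rest is the following geometric statement, in which $\operatorname{cone}$ denotes the set of nonnegative combinations.

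**Theorem 4.2.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $d\ge4$. Let $D:\Omega\to\mathbb R$ be $C^\infty$ with positive definite Hessian. Suppose that $\psi:(\mathbb R^d\setminus\{0\})^n\to\Omega$ is invariant under positive scaling of each argument and always satisfies*
$$u_i\cdot\psi(\vec u)\ge u_i\cdot\psi(u_i',\vec u_{-i}),\tag{IC}$$
$$\nabla D(\psi(\vec u))\in\operatorname{cone}(u_1,\dots,u_n).\tag{OPT}$$
*Then $K$ is a compact sublevel set of $D$, and either $\psi$ is dictatorial or $K$ is a full-dimensional ellipsoid.*

We give some intuition. Merge the groups into two blocs, and suppose both receive positive weight at a profile of independent reports. Truthfulness lets us slide either bloc's weighted reward, keeping the other fixed, and still obtain a pair of weighted rewards that the rule uses. Unless the level set is an ellipsoid, alternating these moves generates a family of pairs whose dimension is too large.

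The remaining non-dictatorial possibility is that three blocs decide by majority whenever two of them agree. A second argument shows that this also forces an ellipsoid.

**Corollary 4.3.** *Let $m\ge6$, and let $f$ be real analytic and not quadratic, as for KL. Suppose a DSIC mechanism uses a non-dictatorial normalized SW-Max rule. Then some group's payment depends on its own reported reward model.*

Indeed, payments without such dependence cancel from the incentive constraints, and Theorem 4.1 applies.

### 4.2 Sufficiency of $\chi^2$ Regularization

Let $\kappa_q=\sqrt{1/\min_xq(x)-1}$, the largest possible value of $|\hat r(x)|$.

**Proposition 4.4.** *Let $f(t)=\lambda(t-1)^2$.*

1. *A separate rule is truthful if and only if every $\alpha_i$ is constant. Constant weights give full-support outputs exactly when $\kappa_q\sum_i\alpha_i<2\lambda$.*
2. *Under this condition, with $\alpha_i=w_i$ and valuations $w_i\hat r_i\cdot\pi$, the affine maximizer payment of [1] equals $w_i^2/(4\lambda)$.*

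Thus, for standardized valuations, even private group sizes can be elicited by a posted price, with no additional training. Combining the two directions answers our question.

**Corollary 4.5.** *For $m\ge6$, a truthful non-dictatorial normalized SW-Max rule exists if and only if $f$ is quadratic on a neighborhood of $1$.*

### 4.3 Approximate Truthfulness under KL

Near $q$, KL agrees with a multiple of $\chi^2$ to second order, so standardization should be nearly truthful. We measure the *gain* from a misreport by the increase in $\hat r_i\cdot\pi$.

**Theorem 4.6.** *Let $f(t)=\lambda t\log t$.*

1. *Take $\alpha_i=w_i$ and put $w=\sum_jw_j$. Suppose all true and reported rewards satisfy $\|\hat r\|_\infty\le\kappa$, and $\lambda\ge\kappa w$. Then group $i$ gains at most $2w_i\kappa^2w^2/\lambda^3$.*
2. *Fix $m\ge3$, $q$, $n$ and $0<a\le A$. There is $c>0$ such that, for all large $\lambda$, every separate rule with weights in $[a,A]$ allows a gain of at least $c/\lambda^3$.*

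The first part always applies with $\kappa=\kappa_q$ once $\lambda$ is large, so the two orders match.

## 5 Conclusion and Future Work

Whether normalization can replace payments is decided by the regularizer. Under $\chi^2$, standardization suffices. Under KL, no rescaling of reports is both exactly truthful and non-dictatorial.

Two questions remain. First, can weights that depend on all reports improve on the order $\lambda^{-3}$? Second, what happens when the trained model may assign probability zero to some responses?

## Limitation

The impossibility uses a smooth regularizer, unrestricted preferences and full-support outputs. The $\chi^2$ rule needs a large $\lambda$ when $q$ has very rare responses. If rewards are restricted to $\hat r\ge-\kappa$, the same proof gives truthfulness whenever $2\lambda>\kappa\sum_i\alpha_i$.

## A Omitted Proofs in Section 4.1

We use the following published results.

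* **Orbit theorem [13].** The orbits generated by the flows of a family of smooth vector fields are immersed submanifolds. The fields, and hence their Lie brackets, are tangent to them.
* **Maschke–Pick–Berwald theorem [14].** Let a connected smooth hypersurface in $\mathbb R^d$, $d\ge3$, have definite second fundamental form. At each point, write it as a graph over its tangent hyperplane. If the cubic Taylor term is always divisible by the quadratic term, then the hypersurface lies on a quadric.
* **Kakutani's theorem [15].** A real normed space of dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.

Sections A.1–A.4 are in the setting of Theorem 4.2. Let $S$ be the unit sphere.

### A.1 Basic Facts

**(F1)** If $\nabla D(y)$ and $\nabla D(y')$ lie in a subspace $P$, and $y,y'$ have the same orthogonal projection on $P$, then $y=y'$. This follows from strict convexity, because $(\nabla D(y)-\nabla D(y'))\cdot(y-y')=0$.

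**(F2)** Fix all reports but one. By (IC), $u\mapsto u\cdot\psi(u)$ is the support function of the outputs available to that group. It is convex and uniformly Lipschitz, with subgradient $\psi(u)$. Along a smooth curve $u(\theta)$, its derivative is $\dot u\cdot\psi(u)$ almost everywhere.

**(F3)** Switching reports to $u$ one at a time never decreases $u\cdot\psi$. Hence merging groups into blocs with a common report preserves (IC) and (OPT). Also, $t(u):=\psi(u,\dots,u)$ maximizes $u$ over $K$, so merging preserves $K$.

**Lemma A.1.** *In any dimension at least two, let $G\subseteq S$ be open and connected. Suppose $y:G\to\Omega$ satisfies $u\cdot y(u)\ge u\cdot y(u')$ and $\nabla D(y(u))\in\operatorname{cone}(u)$. Then $y$ is continuous and $D\circ y$ is a constant $c$. If $G=S$, then $\operatorname{conv}y(S)=\{D\le c\}$.*

*Proof.* The function $h(u)=u\cdot y(u)$ is Lipschitz. By (F1), the equations $\nabla D(y)=\alpha u$ and $u\cdot y=h(u)$ determine $y(u)$. Their Jacobian in $(y,\alpha)$ is invertible, so $y$ and $\alpha$ are locally Lipschitz. For nearby $u,u'$, with values $y,y'$,
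$$D(y')-D(y)\le\alpha'u'\cdot(y'-y)\le\alpha'(u'-u)\cdot(y'-y)=O(|u'-u|^2).$$
Exchanging $u$ and $u'$ shows that $D\circ y$ has derivative zero.

Let $G=S$. If some $\alpha(u)$ is zero, then $\{D\le c\}$ is a single point. Otherwise, convexity gives $u\cdot z\le h(u)$ for all $u$ whenever $D(z)\le c$. Thus $\{D\le c\}\subseteq\operatorname{conv}y(S)$. The reverse inclusion follows from convexity of $D$. ∎

Applying the lemma to $t$ shows that $K=\{D\le c^*\}$ is a compact subset of $\Omega$. If $K$ is a point, the rule is dictatorial. Assume from now on that it is not. Then $\partial K$ is smooth with positive curvature, and $t(u)$ is its unique point with outer normal $u$. Write $h(u)=u\cdot t(u)$.

### A.2 Two Groups

Let $n=2$. Put $U(u,v)=u\cdot\psi(u,v)$ and $V(u,v)=v\cdot\psi(u,v)$. Let $B_v$ be the closed convex hull of $\{\psi(u,v):u\in S\}$. Each statement below also holds with the groups exchanged.

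**Lemma A.2.** *The rule is continuous at every $(u,v)\in S\times S$ with $u\ne-v$. At such a profile, $\psi(u,v)$ is the unique maximizer of $u$ over $B_v$.*

*Proof.* Let $v_k\to v$. By (F2), pass to a subsequence along which $U(\cdot,v_k)$ converges to a convex function $U'$. For $u$ not parallel to $v$, let $y(u)$ be a limit point of $\psi(u,v_k)$. It is a subgradient of $U'$ at $u$, and
$$u\cdot y(u)=U'(u),\qquad v\cdot y(u)=V(u,v),\qquad\nabla D(y(u))\in\operatorname{cone}(u,v).$$
The middle identity holds because $V$ is Lipschitz in $v$.

The convex functions $s\mapsto U'(u+sv)$ and $s\mapsto U(u+sv,v)$ share the subgradient $V(u+sv,v)$ at every $s$. Their difference is therefore constant, and it equals
$$u\cdot\big(y(u+sv)-\psi(u+sv,v)\big).$$
Let $s\to\infty$ along a sequence on which both points converge. The two limits have the same inner product with $v$, and their gradients lie in $\operatorname{cone}(v)$. They coincide by (F1), so $U'=U(\cdot,v)$.

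Hence $U$ is jointly continuous, and so is $V$. At $(u,v)$ with $u\ne-v$, every limit point of $\psi$ has gradient in $\operatorname{cone}(u,v)$, and has inner products $U(u,v)$ and $V(u,v)$ with $u$ and $v$. By (F1) it equals $\psi(u,v)$.

Finally, a convex function is differentiable wherever a selection of its subgradients is continuous. This gives uniqueness of the maximizer. ∎

**Lemma A.3.** *Suppose $B_b$ is not a point. For $s\in I:=\{b\cdot y:y\in B_b\}$, let $\phi(s)$ be the maximum of $D$ on the slice $B_b\cap\{b\cdot y=s\}$. Then*
$$B_b=\{y\in\Omega:\ b\cdot y\in I,\ D(y)\le\phi(b\cdot y)\}.$$

*Proof.* The interval $I$ is nondegenerate, since $b$ has a unique maximizer on $B_b$. Take $s$ in its interior and a unit vector $u\perp b$. By Lagrange duality, a maximizer of $u$ on the slice maximizes some $u+\mu b$ on $B_b$. By Lemma A.2 it equals $\psi(u+\mu b,b)$. Its gradient within the hyperplane therefore lies in $\operatorname{cone}(u)$. Lemma A.1, applied in that hyperplane, shows that the slice is a sublevel set.

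Now let $s$ be an endpoint of $I$. Moving a maximizer of $D$ on this slice along a segment in $B_b$ gives $\liminf_{s'\to s}\phi(s')\ge\phi(s)$. So a point of the hyperplane with $D<\phi(s)$ is a limit of points of interior slices, and lies in $B_b$. For a point with $D=\phi(s)$, join it to any point of the slice. If the two differ, then $D<\phi(s)$ on the open segment, so the point again lies in $B_b$. ∎

Call a linearly independent pair $(a,b)$ *realized* if $\nabla D(\psi(a,b))=a+b$. Its *level* is $D(\psi(a,b))$. Any independent profile with two positive coefficients in (OPT) gives a realized pair after rescaling.

**Lemma A.4.** *Let $(a,b)$ be realized with output $y$. If $D(y')=D(y)$ and $b\cdot y'=b\cdot y$, then $(\nabla D(y')-b,\ b)$ is realized with output $y'$.*

*Proof.* The set $B_b$ contains $y$ and $t(b)\ne y$, so Lemma A.3 applies. Put $s=b\cdot y$. Since $y$ maximizes $a$, it lies on the boundary of its slice within the hyperplane, and $\phi(s)=D(y)$.

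Choose $\xi$ with $a\cdot\xi=0$ and $b\cdot\xi=1$. Uniqueness of the maximizer gives $y+\delta\xi\notin B_b$ for $\delta\ne0$. Thus, for small $\delta$ with $s+\delta\in I$,
$$\phi(s+\delta)\le D(y+\delta\xi)=\phi(s)+\delta+o(\delta).\tag{1}$$

By Lemma A.3, $y'\in B_b$. For $z\in B_b$ and $\epsilon\downarrow0$, that lemma and (1) give
$$D(y'+\epsilon(z-y'))\le D(y')+\epsilon\,b\cdot(z-y')+o(\epsilon).$$
So $y'$ maximizes $a':=\nabla D(y')-b$ over $B_b$.

If $a'$ were a multiple of $b$, then $y'$ would uniquely minimize $D$ on the hyperplane. This would force $y=y'$ and $a=a'$, contradicting independence. Hence $a'$ and $b$ are independent, and $\psi(a',b)=y'$ by Lemma A.2. ∎

**Lemma A.5.** *If a realized pair has level $c$, then $\{D\le c\}$ is an ellipsoid.*

*Proof.* Let $W$ be the Legendre transform of $D$, so that $\nabla W$ inverts $\nabla D$. Work on the open set of independent pairs $(a,b)$ with $R:=a+b\in\nabla D(\Omega)$. Write
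$$H=\nabla^2W(R),\qquad T=\nabla^3W(R),\qquad N=\{\eta:H(a,\eta)=H(b,\eta)=0\}.$$

Consider all smooth vector fields $(\eta,0)$ and $(0,\eta)$ with $\eta(a,b)\in N$. Along the flow of $(\eta,0)$, the point $y=\nabla W(R)$ keeps both $b\cdot y$ and $D(y)$ fixed. By Lemma A.4 and its mirror image, the orbit $O$ of the given pair consists of realized pairs of level $c$.

A smooth curve with velocity in $N\times N$ stays in one orbit. Indeed, it locally solves an ODE formed from these fields, and that ODE can also be solved inside the orbit.

**Step 1: $\dim O\le2d-3$.** A realized pair is determined by its two directions, so $O$ maps continuously and injectively into $S\times S$. Suppose $\dim O\ge2d-2$. By invariance of domain, the image contains a product $G_1\times G_2$ of connected open sets.

Fix $v\in G_2$, and let $\phi$ be the function of Lemma A.3 for $B_v$. The values $V(u,v)$, $u\in G_1$, form an interval on which $\phi=c$. By (1), after rescaling, $\phi<c$ immediately to the left of each point of this interval. So the interval is a single point.

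Thus $V(u,v)$ does not depend on $u\in G_1$, and neither does $\psi(u,v)=\nabla_vV(u,v)$. The vector $\nabla D(\psi(u,v))$ then lies in $\operatorname{span}(u,v)$ for all $u\in G_1$, so it is parallel to $v$. This is impossible for a realized pair.

**Step 2: brackets.** Let $X=(\eta,0)$ and $Y=(0,\zeta)$, and write $[X,Y]=(p,p')=(-Y\eta,X\zeta)$. Differentiating the equations that define $N$ gives
$$\begin{aligned}
H(a,p)&=T(a,\eta,\zeta),&H(b,p)&=T(b,\eta,\zeta)+H(\eta,\zeta),\\
H(a,p')&=-T(a,\eta,\zeta)-H(\eta,\zeta),&H(b,p')&=-T(b,\eta,\zeta).
\end{aligned}$$
The tangent space of $O$ contains these brackets. It also contains $N\times N$, which has dimension $2d-4$. By Step 1, at each point of $O$ the triples
$$\big(T(a,\eta,\zeta),\ T(b,\eta,\zeta),\ H(\eta,\zeta)\big),\qquad\eta,\zeta\in N,$$
lie on one line through the origin. Taking $\eta=\zeta\ne0$ gives a nonzero last entry. Therefore
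$$T(a,\eta,\zeta)=0\quad\text{whenever }\eta,\zeta\in N\text{ and }H(\eta,\zeta)=0.\tag{2}$$

**Step 3: the cubic term.** In this step, orthogonality refers to $H$. Write $a=\sigma R+e$ with $0\ne e\in R^\perp$. Keeping $R$ and $\sigma$ fixed and moving $e$ on its sphere in $R^\perp$ gives velocity $(\dot e,-\dot e)\in N\times N$. So this motion stays in $O$. Applying (2) to $\sigma R\pm e$ and subtracting shows that $T$ vanishes on every orthogonal triple in $R^\perp$.

The symmetric trilinear forms with this property form a subspace invariant under the orthogonal group. It contains the polarization of every cubic $\ell(\eta)H(\eta,\eta)$ with $\ell$ linear. The harmonic cubics are an irreducible complement to these. Since $\dim R^\perp\ge3$, they include $\eta_1\eta_2\eta_3$, which lacks the property. Hence, for some linear $\ell$,
$$T(\eta,\eta,\eta)=\ell(\eta)H(\eta,\eta)\qquad(\eta\in R^\perp).\tag{3}$$

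**Step 4: the whole level set.** Let $R(s)$ be any smooth regular curve in the connected hypersurface $\nabla D(\{D=c\})$, starting at $a+b$. Then $H(R,\dot R)=0$. Rotate $e$ so that $H(a,\dot R)=0$ initially, and solve the linear ODE
$$\dot a=-\frac{T(a,\dot R,\dot R)+H(a,\ddot R)}{H(\dot R,\dot R)}\,\dot R.$$
It preserves $H(a,\dot R)=0$. Differentiating $H(R,\dot R)=0$ shows that $R$, and hence $b=R-a$, solves the same linear ODE. So $a$ and $b$ stay independent, and their velocities lie in $N$. The curve $(a,b)$ therefore stays in $O$, and (3) holds over the whole level set.

Finally, put $\xi=H\eta$. This identifies $R^\perp$ with the tangent space of $\{D=c\}$, and
$$\nabla^2D(\xi,\xi)=H(\eta,\eta),\qquad\nabla^3D(\xi,\xi,\xi)=-T(\eta,\eta,\eta).$$
Choose a normal $\nu$ with $\nabla D\cdot\nu=-1$. In this direction, the level set is the graph of
$$\tfrac12\nabla^2D(\xi,\xi)\big(1+\nabla^2D(\xi,\nu)\big)+\tfrac16\nabla^3D(\xi,\xi,\xi)+O(|\xi|^4).$$
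By (3) and the Maschke–Pick–Berwald theorem, it lies on a quadric. Being the smooth boundary of a compact convex body, it is an ellipsoid. ∎

**Lemma A.6.** *If $K$ is not an ellipsoid, then $\psi(u,v)\equiv t(u)$ or $\psi(u,v)\equiv t(v)$.*

*Proof.* A convex body that is a limit of ellipsoids is an ellipsoid. By Lemma A.5, there is $c'\in(\min D,c^*)$ such that no realized pair has level above $c'$.

For independent $u,v\in S$, write $\nabla D(\psi(u,v))=\alpha u+\beta v$. On the open set where $D(\psi)>c'$, exactly one of $\alpha,\beta$ is positive. By continuity, which one is positive is locally constant. This open set contains the connected set $\{0<|u-v|<\delta\}$ for small $\delta$. Without loss of generality, $\beta=0$ there.

Fix $v$, and let $Z=\{u\in S\setminus\{-v\}:\psi(u,v)=t(u)\}$. This set contains $v$ and is relatively closed. Near each of its points we have $\nabla D(\psi(u,v))\in\operatorname{cone}(u)$. Lemma A.1 then gives $D(\psi(u,v))=c^*$ nearby, and hence $\psi(u,v)=t(u)$. So $Z$ is also open, and $Z=S\setminus\{-v\}$. It follows that $B_v=K$, which gives $\psi(-v,v)=t(-v)$ as well. ∎

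### A.3 Three Groups

**Lemma A.7.** *Let $n=3$. Suppose the output is $t(u)$ whenever two groups report $u$. Then $K$ is an ellipsoid.*

*Proof.* At the profile $(-v,v,w)$, either of the first two groups can obtain $t(w)$ by reporting $w$. Their incentive constraints give
$$v\cdot\psi(-v,v,w)=v\cdot t(w).\tag{4}$$
The same holds with the groups permuted. Put $\tau(u,v,w)=t(u)+t(v)+t(w)$. Fix a two-dimensional subspace $P$, and let a bar denote orthogonal projection on $P$.

**Step 1: separability.** Fix one report. Let the other two, $u$ and $v$, range over compact arcs of $S\cap P$ on which they are never parallel. We claim that
$$\Delta(u,v):=\bar\psi(u,v)-\bar\psi(u_0,v)-\bar\psi(u,v_0)+\bar\psi(u_0,v_0)=0.$$
By subdivision, we may assume that both arcs have length at most a small $\rho$. Parametrize by arc length. Applying (F2) at $v$ and at $v_0$ gives
$$u(\theta)\cdot\Delta(u(\theta),v)=\int_{\theta_0}^{\theta}\dot u(s)\cdot\Delta(u(s),v)\,ds.$$
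So $|u\cdot\Delta|\le\rho\sup|\Delta|$, and likewise $|v\cdot\Delta|\le\rho\sup|\Delta|$. Since $u$ and $v$ are uniformly independent, $\sup|\Delta|\le C\rho\sup|\Delta|$ for a fixed $C$. The claim follows for small $\rho$.

**Step 2: the projection on $P$.** Let $(u,v,w)$ be unit vectors that positively span $P$. Then $u$ and $-v$ lie strictly on the same side of the line $\mathbb Rw$. Take $w'$ near $w$ and $\tilde v$ near $v$. Two applications of Step 1 give
$$\bar\psi(u,v,w)-\bar\psi(u,v,w')=\bar\psi(-\tilde v,\tilde v,w)-\bar\psi(-\tilde v,\tilde v,w').$$
By (4), the inner product of this vector with $\tilde v$ is $\tilde v\cdot(t(w)-t(w'))$. Varying $\tilde v$ shows that the vector equals $\bar t(w)-\bar t(w')$.

Thus $\bar\psi-\bar\tau$ is locally constant in each variable. The positively spanning triples of a given orientation form a connected open set, so $\bar\psi-\bar\tau$ equals a constant $k$ there.

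Let $u\to-v$ within this set. The function $u\cdot\psi$ is continuous in $u$, so (4) gives
$$h(v)-h(-v)=-k\cdot v\qquad(v\in P).$$
Hence $h(v)-h(-v)$ is linear on every plane, and so it is linear. This means that $K$ is centrally symmetric. Translate its center to the origin. Then $t(-u)=-t(u)$ and every $k$ is zero, so $\bar\psi=\bar\tau$ on all positively spanning triples of every plane.

**Step 3: the remaining components.** Rescale such a triple so that $u_1+u_2+u_3=0$, and take a unit vector $e\perp P$. For $s\in\mathbb R^3$, evaluate $\psi$ and $\tau$ at the reports $u_i+s_ie$. Put
$$z(s)=\psi(s)-\tau(s),\qquad g(s)=e\cdot z(s),\qquad\sigma=s_1+s_2+s_3.$$
When $\sigma=0$, the reports positively span a plane, so $(u_i+s_ie)\cdot z(s)=0$ by Step 2. With (OPT) and (F1), this shows that $\psi(s)\to\psi(0)$ as $s\to0$ within $\{\sigma=0\}$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^3$. For $\sigma>0$, (F2) and the identity $\nabla h=t$ give
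$$(u_i+s_ie)\cdot z(s)=\int_0^\sigma g(s-\rho\mathbf e_i)\,d\rho.$$
Summing over $i$,
$$g(s)=\sum_{i=1}^3\frac1\sigma\int_0^\sigma g(s-\rho\mathbf e_i)\,d\rho.\tag{5}$$

Let $\gamma$ be the lower limit of $g(s)$ as $s\to0$ with $\sigma>0$. It is finite, and (5) gives $\gamma\ge3\gamma$. So $\gamma\le0$.

By (IC), $e\cdot\psi(s)$ is nondecreasing in $s_1$. Hence $e\cdot\psi(s)\ge e\cdot\psi(s-\sigma\mathbf e_1)\to e\cdot\psi(0)$. Since $\tau$ is continuous, $g(0)\le\gamma\le0$. Replacing $e$ by $-e$ gives $g(0)=0$. Thus $\psi=\tau$ on all positively spanning triples of $P$.

**Step 4: ellipsoids.** Write $t(\theta)=t(u(\theta))$ along the unit circle of $P$. By positive curvature, the projection of $\dot t(\theta)$ on $P$ is a positive multiple of $\dot u(\theta)$.

On positively spanning triples, (OPT) now reads
$$\nabla D\big(t(\theta_1)+t(\theta_2)+t(\theta_3)\big)\in P.$$
Differentiating shows that all three $\dot t(\theta_i)$ lie in the plane $\nabla^2D(\tau)^{-1}P$. The first two are independent. Fixing them and varying $\theta_3$ shows that $\dot t$ lies in a fixed plane near any given angle. Any arc determines that plane, so a single plane $L$ contains every $\dot t(\theta)$. Integrating from $-u$ to $u$ gives $2t(u)\in L$ for every unit $u\in P$.

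Since $L$ projects onto $P$, there is a linear projection $\Pi$ onto $L$ along $P^\perp$. For $y\in K$ and unit $u\in P$,
$$u\cdot\Pi y=u\cdot y\le u\cdot t(u)=\max_{z\in K\cap L}u\cdot z.$$
Hence $\Pi K\subseteq K$. Every two-dimensional subspace arises as $L$: take independent boundary points $t(u),t(v)$ in it and let $P=\operatorname{span}(u,v)$. Kakutani's theorem, applied to the norm with unit ball $K$, completes the proof. ∎

### A.4 Proof of Theorem 4.2

Suppose $K$ is neither a point nor an ellipsoid. Call a coalition *winning* if the output is $t(u)$ whenever its members report a common $u$.

Merge a coalition and its complement into two blocs. By Lemma A.6, one bloc obtains $t(u)$ against every common report of the other. That bloc is winning. Indeed, start from arbitrary opposing reports and switch them to $-u$ one at a time. This never increases $u\cdot\psi$ and ends at the maximum value $h(u)$, so the initial output was $t(u)$. Thus exactly one of any coalition and its complement wins.

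Take a minimal winning coalition. If it is a single group, that group is a dictator. Otherwise, split it into nonempty sets $A_1,A_2$, and let $A_3$ be its complement. Neither $A_1$ nor $A_2$ wins, so $A_2\cup A_3$ and $A_1\cup A_3$ both win. In particular $A_3$ is nonempty. The three blocs satisfy the hypothesis of Lemma A.7, so $K$ is an ellipsoid, a contradiction. ∎

### A.5 Proof of Theorem 4.1

Identify $\Omega$ with an open set in $\{\xi\in\mathbb R^m:\sum_x\xi_x=0\}$, so that $d=m-1$. Equivalence classes of reward models correspond to directions in this space. For each group, select one member of $\mathcal R$ from each class. The restricted rule satisfies (IC), and (OPT) is its first-order condition.

The switching argument in (F3) applies to the original rule, so every selection has the same $K$ as that rule. By Theorem 4.2, $K=\{D_f\le c\}\subset\Omega$. If $K$ is a point, $\psi$ is dictatorial.

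If $K$ is neither a point nor an ellipsoid, every selection has a dictator. Changing one representative per group preserves the dictator, because the two rules still agree on a profile of pairwise distinct directions. Every profile is reached from a fixed selection by such a change. So $\psi$ is dictatorial.

It remains to treat an ellipsoid, with quadratic equation $Q=0$. Near $\pi\in\partial K$, write $D_f-c=gQ$ with $g$ smooth and nonzero. Put $t_x=\pi(x)/q(x)$. The tangent space at $\pi$ is
$$L=\Big\{\xi:\ \sum_x\xi_x=0,\ \sum_xf'(t_x)\xi_x=0\Big\}.$$
For $\xi\in L$, $Q(\pi+s\xi)$ is a constant multiple of $s^2$. Comparing the terms of order two and three in $s$ gives a linear $\ell$ such that
$$\sum_x\frac{f'''(t_x)}{q(x)^2}\xi_x^3=\ell(\xi)\sum_x\frac{f''(t_x)}{q(x)}\xi_x^2\qquad(\xi\in L).\tag{6}$$

Suppose the numbers $f'(t_x)$ are pairwise distinct. Such points are dense in $\partial K$, since normals with distinct coordinates are dense. For each three-element set $J\subset\mathcal X$, there is then $\xi^J\in L$ with support exactly $J$, and these vectors span $L$.

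Substitute $\xi^J+s\xi^{J'}$ in (6) and compare the coefficients of $s$.

* For disjoint $J,J'$, we get $\ell(\xi^{J'})=0$. Since $m\ge6$, every $J'$ has a disjoint partner, so $\ell=0$.
* For $J\cap J'=\{x\}$, we then get $f'''(t_x)=0$.

By continuity, $f'''(\pi(x)/q(x))=0$ for all $\pi\in\partial K$ and all $x$. Since $\partial K$ is connected, each ratio has the same range on $\partial K$ as on $K$. Each range is an interval with $1$ in its interior, and $f$ is quadratic on their union. ∎

## B Omitted Proofs in Section 4.2

Write $\langle g,g'\rangle=\mathbb E_q[gg']$, with norm $\|\cdot\|$.

*Proof of Proposition 4.4.* Put $\pi/q=1+g$ and $R=\sum_i\alpha_i\hat r_i$. The objective is $\langle R,g\rangle-\lambda\|g\|^2$, so a full-support optimum has $g=R/(2\lambda)$.

We have $\hat r(x)=\langle\hat r,\mathbf 1_x/q(x)-1\rangle$, whose least possible value is $-\sqrt{1/q(x)-1}$. This gives the stated condition for full support.

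For a separate rule, truthfulness says that
$$\alpha_i(r)\ge\alpha_i(r')\langle\hat r,\hat r'\rangle\qquad\text{for all }r,r'.$$
Constants satisfy this by the Cauchy–Schwarz inequality. Conversely, join $\hat r$ to $\hat r'$ by a great-circle arc of length $\theta$ and divide it into $k$ equal steps. Chaining the inequalities gives $\alpha_i(r)\ge\alpha_i(r')\cos^k(\theta/k)$ for large $k$. Letting $k\to\infty$ and exchanging $r,r'$ shows that $\alpha_i$ is constant.

The affine maximizer payment is the amount by which the objective without group $i$ falls short of its maximum. By completing the square, this is $\lambda\|w_i\hat r_i/(2\lambda)\|^2=w_i^2/(4\lambda)$. ∎

*Proof of Corollary 4.5.* Necessity is Theorem 4.1. For sufficiency, take equal, small, positive constant weights. The $\chi^2$ solution then has all its ratios in the interval where $f$ is quadratic, so it also satisfies the first-order condition for $D_f$. This rule is truthful. It is not dictatorial, since any group's value falls below its unanimous value when another group reports the opposite preference. ∎

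## C Omitted Proofs in Section 4.3

*Proof of Theorem 4.6.* All reward functions below have mean zero under $q$. Let $\pi_R\propto q\exp(R/\lambda)$. Differentiating along a segment gives
$$g\cdot(\pi_{R+\Delta}-\pi_R)=\frac{C(g,\Delta)}\lambda,\qquad C:=\int_0^1\operatorname{Cov}_{\pi_{R+s\Delta}}\,ds.\tag{7}$$

**Upper bound.** Put $\epsilon=\kappa w/\lambda\le1$. Along the segment from the truthful profile to the misreport,
$$1-2\epsilon\le \exp(-2\epsilon)\le\pi/q\le \exp(\epsilon)\le1+2\epsilon.$$
Here we used Jensen's inequality to bound the normalizing constant below by one. Since $\operatorname{Var}_\pi g=\min_c\mathbb E_\pi(g-c)^2$, the symmetric form $C-\langle\cdot,\cdot\rangle$ has norm at most $2\epsilon$.

Let $u,u'$ be the standardized truth and misreport, and put $\rho=\|u'-u\|$. By (7), the gain is
$$\frac{w_i}\lambda C(u,u'-u)\le\frac{w_i}\lambda\Big(-\frac{\rho^2}2+2\epsilon\rho\Big)\le\frac{2w_i\epsilon^2}\lambda.$$

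**Lower bound.** Now put $\epsilon=1/\lambda$ and $\rho=\eta\epsilon$, with $\eta\in(0,1)$ chosen below. Implied constants depend only on $q,n,a,A$. Choose orthonormal $u,e$ whose pointwise product $ue$ is nonzero, and put
$$v=ue/\|ue\|,\qquad u'=u\cos\rho+e\sin\rho.$$
Fix representatives of $u$, $u'$ and $\pm v$ in $\mathcal R$. When group 1 switches from $u$ to $u'$, the total reward changes by
$$\Delta=\alpha_1(u')u'-\alpha_1(u)u=\mu u+\nu e,\qquad a\rho/2\le\nu\le A\rho.$$
Let the other groups all report $v$, or all report $-v$. Denote the initial totals by $R_\pm$ and the forms in (7) by $C_\pm$. Then $R_+-R_-=\gamma v$ with $2a\le\gamma\le2nA$.

Suppose no gain exceeds $\epsilon\rho^2$. The constraints for types $u$ and $u'$ give $C_\pm(u,\Delta)\le\rho^2$ and $C_\pm(u',\Delta)\ge-\rho^2$. Hence
$$|C_\pm(u,\Delta)|\le\rho^2+O(\rho\|\Delta\|).$$
On the other hand, Taylor expansion gives
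$$C_\pm(u,\Delta)=\mu+\epsilon\,\mathbb E_q\big[u\Delta(R_\pm+\Delta/2)\big]+O(\epsilon^2\|\Delta\|).$$
It follows that $|\mu|\le\rho^2+O(\epsilon\|\Delta\|)$. For large $\lambda$, this gives $\|\Delta\|=O(\rho)$ and $\mu=O(\epsilon\rho)$.

Subtracting the two expansions now yields
$$\epsilon\gamma\nu\|ue\|=O(\rho^2+\epsilon^2\rho).$$
Dividing by $\epsilon\rho$ gives $1=O(\eta+\epsilon)$. This is false for a small fixed $\eta$ and all large $\lambda$. So some gain exceeds $\epsilon\rho^2=\eta^2/\lambda^3$. ∎
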